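# Strong Convergence under an Exactness Condition for Split Feasibility, Generalized Equilibrium, and Fixed Point Problems with a Nonconvex Target Set

Claude

*Autonomous unpublished manuscript*

This paper extends the strong convergence theorem of Rezapour, Wang, and Zakeri from a convex target set $Q$ to an arbitrary closed subset of a Hilbert space. The problem is assumed to have a solution. We give two anchored methods, neither of which assumes asymptotic regularity. The first reduces to their extragradient method when $Q$ is convex. The second uses one approximate projection onto $Q$ per step. Under conditions on the scalar parameters, both converge strongly to the solution globally nearest to the anchor whenever a certain convex relaxation is exact, meaning that its minimizer is unique and feasible. Exactness is automatic for convex $Q$. We also prove a converse: once a nonseparable space of dummy variables is added, countably many projections onto the target set can determine the nearest solution only if the strongest of these relaxations is exact. Sufficient conditions for exactness are given for sparse, prox-regular, and binary constraints.

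## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ is nonempty, closed, and convex, and $Q\subset H_2$ is nonempty and closed. We fix a bounded linear operator $A:H_1\to H_2$ with $L=\|A\|^2>0$. The split feasibility problem of Censor and Elfving [1] asks for a point of
$$\Omega=\{x\in C: Ax\in Q\}. \tag{1}$$
For convex $Q$, Byrne's CQ algorithm [2] applies projected gradient steps with $\nabla f=A^*(I-P_Q)A$. Xu [3] studied the regularized gradient $\nabla f_\alpha=\nabla f+\alpha I$.

Given $F:C\times C\to\mathbb R$ and $M:C\to H_1$, let $\mathrm{GEP}(F,M)$ consist of the points $x\in C$ with $F(x,y)+\langle Mx,y-x\rangle\ge0$ for all $y\in C$. Takahashi and Takahashi [4] approximated such points by an iteration anchored in the manner of Halpern [5]. For mappings $S,T:C\to C$, put
$$\Gamma_0=\mathrm{Fix}(S)\cap\mathrm{Fix}(T)\cap\mathrm{GEP}(F,M),\qquad \Gamma=\Gamma_0\cap\Omega .$$

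In 2020, Rezapour, Wang, and Zakeri [6] considered the iteration
$$\begin{cases}
v_n=J_{r_n}(x_n-r_nMx_n),\\
z_n=P_C(v_n-\lambda_n\nabla f_{\alpha_n}v_n),\\
y_n=P_C(v_n-\lambda_n\nabla f_{\alpha_n}z_n),\\
x_{n+1}=a_nx_0+b_nx_n+c_n\big((1-\beta_n)Sy_n+\beta_nT_nz_n\big),
\end{cases}\tag{2}$$
where $J_r$ is the resolvent of $F$ and $T_n=(1-\gamma_n)I+\gamma_nT$. Their main result [6, Theorem 1] states that $x_n\to P_\Gamma x_0$ for convex $Q$, suitable parameters, and summable $\{\alpha_n\}$, provided that $\|x_{n+1}-x_n\|\to0$.

A proviso of this kind can be removed by the technique of Maingé [7]. The convex theory now covers regular sequences of quasi-nonexpansive operators [8], rates under error bounds [9], and inexact steps [10]. However, the fixed point set of a quasi-nonexpansive mapping on a convex domain is convex, so this theory does not reach sparsity, rank, or binary constraints. For nonconvex sets, the finite-dimensional results in [11–13] give stationary points, or local convergence to some solution, rather than the nearest solution.

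Our aim is to obtain the conclusion of [6] without convexity of $Q$. Write $d_Q$ for the distance to $Q$, and set
$$\pi(y,\xi)=d_Q(\xi)^2-\|y-\xi\|^2,\qquad \psi(y)=\sup_{\xi\in H_2}\pi(y,\xi), \tag{3}$$
$$\Phi_\sigma(x)=\|x-x_0\|^2+\sigma\psi(Ax),\qquad 0<\sigma\le 1/L. \tag{4}$$
We call the problem *exact at level $\sigma$* if $\Phi_\sigma$ has exactly one minimizer on $\Gamma_0$ and this minimizer lies in $\Gamma$. Under the standing assumptions of Section 2 and the parameter conditions of Section 3, we prove the following.

1. If $P_Q$ in (2) is replaced by a relaxed projection, the iterates converge strongly for every closed $Q$ when $\sigma<1/L$. They converge to $P_\Gamma x_0$ whenever the problem is exact at level $\sigma$, including the endpoint $\sigma=1/L$ (Theorem 1). No multiplier, constraint qualification, or weak closedness of $Q$ is assumed.
2. The same conclusions hold for a method with one ordinary, approximate projection onto $Q$ per step (Theorem 2).
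3. If the problem is not exact at level $1/L$, then, after nonseparably many dummy variables are added, no countable family of projections determines a unique nearest solution (Theorem 3). When the relaxation has a strict gap, there is also a lower bound that is exponential in a finite number of dummy variables.

The relaxation itself is not new. Up to normalization, $\psi$ is the proximal hull [14] of the indicator of $Q$, and it is closely related to constructions of Asplund [15] and of Lasry and Lions [16]. Its use for convexification, with feasibility as a test of global optimality, appears in Carlsson [17] and, for rank constraints, in [18]. The closest algorithmic work known to us is that of Andersson, Carlsson, and Olsson [19], who relate dual ascent for nonconvex functionals under linear constraints to the convex envelope. Minimization of a Moreau envelope over a fixed point set is treated in [20]. We also borrow the regret estimate of online gradient descent [21] and the hidden direction argument of oracle complexity [22]. To our knowledge, Theorems 1–3 are new for nonconvex $Q$.

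## 2. Preliminaries

The following assumptions are in force throughout.

- The anchor $x_0$ lies in $C$, and $\Gamma\ne\varnothing$.
- $S$ is nonexpansive.
- $T$ is $k$-strictly pseudocontractive for some $k\in[0,1)$, that is,
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2 .$$
- $M$ is $\alpha$-inverse strongly monotone for some $\alpha>0$, that is, $\langle Mx-My,x-y\rangle\ge\alpha\|Mx-My\|^2$.

The bifunction $F$ satisfies, for all $x,y,z\in C$:

- $(A_1)$ $F(x,x)=0$;
- $(A_2)$ $F(x,y)+F(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- $(A_4)$ $F(x,\cdot)$ is convex and lower semicontinuous.

We use three elementary facts. If $z=P_C(v-g)$ and $p\in C$, then
$$\|z-p\|^2\le\|v-p\|^2-\|z-v\|^2+2\langle g,p-z\rangle. \tag{5}$$
For nonnegative weights $\omega_i$ with sum one,
$$\Big\|\sum_i\omega_iu_i\Big\|^2=\sum_i\omega_i\|u_i\|^2-\sum_{i<j}\omega_i\omega_j\|u_i-u_j\|^2. \tag{6}$$
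For $0<\theta<1$,
$$\theta\|u+v\|^2\le\|u\|^2+\frac{\theta}{1-\theta}\|v\|^2. \tag{7}$$

**Lemma 1** (see [23]). *For $r>0$ and $x\in H_1$, there is exactly one point $J_rx\in C$ such that*
$$F(J_rx,y)+r^{-1}\langle y-J_rx,J_rx-x\rangle\ge0\quad\text{for all }y\in C.$$
*The mapping $J_r$ is nonexpansive.*

**Lemma 2** (see [24, 25]). *If $U:C\to C$ is nonexpansive, then $\mathrm{Fix}(U)$ is closed and convex, and $u_n\rightharpoonup u$ together with $u_n-Uu_n\to0$ implies $Uu=u$. For $0<\gamma\le1-k$, the mapping $(1-\gamma)I+\gamma T$ is nonexpansive and has the same fixed points as $T$.*

**Lemma 3.** *The mapping $U=J_\alpha(I-\alpha M)$ is nonexpansive, and $\mathrm{Fix}(U)=\mathrm{GEP}(F,M)$. If $x\in C$, $r>0$, $v=J_r(x-rMx)$, and $p\in\mathrm{GEP}(F,M)$, then*
$$\|x-Ux\|\le\Big(2+\frac\alpha r\Big)\|x-v\|,\qquad \|v-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\alpha}\Big)\|x-v\|^2. \tag{8}$$

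*Proof.* The assertions about $U$ follow from Lemma 1, because $I-\alpha M$ is nonexpansive. The inequality defining $v$ also says that
$$v=J_\alpha\big(v-\alpha Mx+(\alpha/r)(x-v)\big).$$
Hence $\|v-Ux\|\le|1-\alpha/r|\,\|x-v\|$, which gives the first estimate. Adding the inequalities that define $v$ and $p$ and using $(A_2)$, we get
$$\begin{aligned}
\langle v-x,v-p\rangle&\le-r\langle Mx-Mp,v-p\rangle\\
&\le-r\alpha\|Mx-Mp\|^2+r\|Mx-Mp\|\,\|x-v\|\le\frac r{4\alpha}\|x-v\|^2 .
\end{aligned}$$
This is equivalent to the second estimate. □

In particular, $\Gamma_0$ is closed and convex.

**Lemma 4.** *The functions (3) and (4) have the following properties.*

*(i) $\psi+\|\cdot\|^2$ is convex and lower semicontinuous, $\psi\ge d_Q^2$, and $\psi$ vanishes exactly on $Q$.*

*(ii) If $Q$ is convex, then $\psi=+\infty$ outside $Q$.*

*(iii) For $0<\sigma\le1/L$ and $\xi\in H_2$, the function $x\mapsto\|x-x_0\|^2+\sigma\pi(Ax,\xi)$ is convex. For $\sigma<1/L$, the function $\Phi_\sigma$ has a unique minimizer on $\Gamma_0$.*

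*(iv) If the problem is exact at level $\sigma$, then the minimizer is the unique point $P_\Gamma x_0$ of $\Gamma$ nearest to $x_0$, and the problem is exact at every level in $[\sigma,1/L]$.*

*Proof.* (i) Each function $\pi(\cdot,\xi)+\|\cdot\|^2$ is continuous and affine. The choice $\xi=y$ gives $\psi(y)\ge d_Q(y)^2$. If $y\in Q$, then $\pi(y,\xi)\le0$ for all $\xi$.

(ii) For $\xi=P_Qy+t(y-P_Qy)$ with $t>0$, we have $\pi(y,\xi)=(2t-1)d_Q(y)^2$. Let $t\to\infty$.

(iii) The quadratic part of the function is $\|x\|^2-\sigma\|Ax\|^2\ge(1-\sigma L)\|x\|^2$. Taking the supremum over $\xi$ shows that $\Phi_\sigma$ is lower semicontinuous, and strongly convex if $\sigma<1/L$. It is finite on $\Gamma$.

(iv) On $\Gamma$ we have $\Phi_\sigma=\|\cdot-x_0\|^2$, and $\Phi_\sigma$ is nondecreasing in $\sigma$. □

**Definition 1.** For $0<\theta\le1/2$ and $y\in H_2$, let
$$E_\theta(y)=\min_{q\in H_2}\big\{\|q-y\|^2+\theta\psi(q)\big\}. \tag{9}$$
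By Lemma 4(i), the objective is proper, lower semicontinuous, and strongly convex. Its unique minimizer $P_Q^\theta y$ is the *relaxed projection* of $y$. We write $R_\theta=I-P_Q^\theta$.

If $Q$ is convex, then $P_Q^\theta=P_Q$. If $Q=\{-1,1\}\subset\mathbb R$, then $P_Q^\theta y$ is the point of $[-1,1]$ nearest to $y/(1-\theta)$.

**Lemma 5.** *The mapping $R_\theta$ is nonexpansive. For all $y,y',\xi\in H_2$,*
$$2\langle R_\theta y,y'-y\rangle\le\theta\psi(y')-E_\theta(y)+\frac\theta{1-\theta}\|y'-y\|^2, \tag{10}$$
$$E_\theta(y')\le E_\theta(y)+2\langle R_\theta y,y'-y\rangle+\|y'-y\|^2, \tag{11}$$
$$E_\theta(y)/\theta\ge\pi(y,\xi)-2\theta\|y-\xi\|^2. \tag{12}$$

*Proof.* Put $q=P_Q^\theta y$ and $q'=P_Q^\theta y'$. The objective in (9) remains convex after subtracting $(1-\theta)\|\cdot\|^2$. Therefore
$$\|w-y\|^2+\theta\psi(w)\ge E_\theta(y)+(1-\theta)\|w-q\|^2\qquad(w\in H_2). \tag{13}$$
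Take $w=q'$ and add the inequality obtained by exchanging $y$ and $y'$. This gives $\langle y-y',q-q'\rangle\ge(1-\theta)\|q-q'\|^2$, and so
$$\|R_\theta y-R_\theta y'\|^2\le\|y-y'\|^2-(1-2\theta)\|q-q'\|^2\le\|y-y'\|^2 .$$
Next take $w=y'$ in (13), and write $y'-q=R_\theta y+(y'-y)$. We obtain
$$2\langle R_\theta y,y'-y\rangle\le\theta\psi(y')-E_\theta(y)+\theta\|y'-q\|^2-\|R_\theta y\|^2,$$
and (7) yields (10). Using $q$ as a competitor for $E_\theta(y')$ gives (11). Finally, by (7),
$$E_\theta(y)\ge\|q-y\|^2+\theta d_Q(\xi)^2-\theta\|q-\xi\|^2\ge\theta d_Q(\xi)^2-\frac\theta{1-\theta}\|y-\xi\|^2 .$$
Since $1/(1-\theta)\le1+2\theta$, inequality (12) follows. □

**Lemma 6** (see [26]). *If $e$ is uniformly distributed on the unit sphere of $\mathbb R^N$, $\zeta\in\mathbb R^N$, and $0<\delta<1$, then $\langle e,\zeta\rangle>\delta\|\zeta\|$ has probability at most $\exp(-N\delta^2/2)$.*

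**Definition 2.** Given the weights $\{a_n\}$, a sequence is *negligible* if it is the sum of a nonnegative summable sequence and a nonnegative sequence of order $o(a_n)$.

## 3. Strong Convergence Results

We begin with the extension of the extragradient method (2).

**Theorem 1.** *Let the assumptions of Section 2 hold, with $Q$ closed but not necessarily convex, and let $0<\sigma\le1/L$. Put*
$$\theta_n=\min\Big\{\frac12,\frac{\sigma a_n}{c_n\lambda_n}\Big\},\qquad G_n=A^*(I-P_Q^{\theta_n})A,\qquad T_n=(1-\gamma_n)I+\gamma_nT,$$
*and generate sequences from $x_0$ by*
$$\begin{cases}
v_n=J_{r_n}(x_n-r_nMx_n),\\
z_n=P_C\big(v_n-\lambda_n(G_nv_n+\alpha_nv_n)\big),\\
y_n=P_C\big(v_n-\lambda_n(G_nz_n+\alpha_nz_n)\big),\\
x_{n+1}=a_nx_0+b_nx_n+c_n\big((1-\beta_n)Sy_n+\beta_nT_nz_n\big).
\end{cases}\tag{14}$$
*Assume that*

*(a) $a_n>0$, $a_n\to0$, and $\sum a_n=\infty$;*

*(b) $a_n+b_n+c_n=1$, $\inf b_n>0$, and $\inf c_n>0$;*

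*(c) $0<\inf\beta_n\le\sup\beta_n<1$ and $0<\inf\gamma_n\le\sup\gamma_n\le1-k$;*

*(d) $0<\inf r_n\le\sup r_n<2\alpha$;*

*(e) $0<\inf\lambda_n\le\sup\lambda_n<1/L$, and $\{\alpha_n\}$ is negligible.*

*Then the following statements hold.*

*(i) If $\sigma<1/L$, then $\{x_n\}$ converges strongly to the minimizer of $\Phi_\sigma$ on $\Gamma_0$. The limit belongs to $\Gamma$ if and only if the problem is exact at level $\sigma$.*

*(ii) If the problem is exact at level $\sigma$, where $\sigma=1/L$ is allowed, then $\{x_n\}$ converges strongly to $P_\Gamma x_0$.*

*(iii) Whenever $\{x_n\}$ converges strongly, its limit minimizes $\Phi_\sigma$ on $\Gamma_0$. In particular, a limit that lies in $\Gamma$ is a point of $\Gamma$ nearest to $x_0$.*

*Proof.* Write $\Phi=\Phi_\sigma$ and $\Gamma_1=\{p\in\Gamma_0:\Phi(p)<\infty\}\supset\Gamma$. The letter $K$ denotes constants independent of $n$. All estimates are for large $n$.

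*Step 1: two properties of $y_n$ and $z_n$.* We construct numbers $h_n\ge0$ and $\kappa>0$ with the following properties.

**(H1)** For every $p\in\Gamma_1$, there is a negligible sequence $\{\nu_n\}$ such that, for $w\in\{y_n,z_n\}$,
$$\begin{aligned}
\|w-p\|^2\le{}&\|v_n-p\|^2-\kappa\|w-v_n\|^2+\nu_n\big(1+\|v_n-p\|^2\big)\\
&+\frac{\sigma a_n}{c_n}\big(L\|v_n-p\|^2+\psi(Ap)-h_n\big).
\end{aligned}\tag{15}$$

Call intervals $I_m=\{i_m,\dots,j_m-1\}$ *windows of length $t$*, where $0<t<\infty$, if $i_m\to\infty$ and $\sum_{I_m}a_n\to t$. The sums of a negligible sequence over windows tend to zero.

**(H2)** If $\{v_n\}$ and $\{z_n\}$ are bounded, then, for all windows and all $\xi\in H_2$,
$$\limsup_{m\to\infty}\sum_{n\in I_m}a_n\big(\pi(Az_n,\xi)-h_n\big)\le0. \tag{16}$$

Let $\ell=L\sup\lambda_n<1$. By Lemma 5, $\lambda_nG_n$ is $\ell$-Lipschitz. Define
$$\bar z_n=P_C(v_n-\lambda_nG_nv_n),\qquad \bar y_n=P_C(v_n-\lambda_nG_n\bar z_n),\qquad h_n=E_{\theta_n}(A\bar z_n)/\theta_n .$$
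We omit the index $n$ for the moment. Apply (10) with $(y,y')=(Av,Ap)$ and (11) with $(y,y')=(Av,A\bar z)$. Together they give
$$2\langle Gv,p-\bar z\rangle\le\theta\Big(\psi(Ap)-h+\frac L{1-\theta}\|v-p\|^2\Big)+L\|\bar z-v\|^2 .$$
It follows from (5) that
$$\|\bar z-p\|^2\le\|v-p\|^2-(1-\ell)\|\bar z-v\|^2+\lambda\theta\Big(\psi(Ap)-h+\frac L{1-\theta}\|v-p\|^2\Big). \tag{17}$$
Now add (5) for $\bar y$, with test point $p$, to (5) for $\bar z$, with test point $\bar y$. Then use the Lipschitz bound and (10):
$$\begin{aligned}
\|\bar y-p\|^2&\le\|v-p\|^2-\|\bar z-v\|^2-\|\bar y-\bar z\|^2+2\lambda\langle Gv-G\bar z,\bar y-\bar z\rangle+2\lambda\langle G\bar z,p-\bar z\rangle\\
&\le\|v-p\|^2-(1-\ell^2)\|\bar z-v\|^2+\lambda\theta\Big(\psi(Ap)-h+\frac L{1-\theta}\|\bar z-p\|^2\Big).
\end{aligned}\tag{18}$$
For large $n$, we have $\lambda_n\theta_n=\sigma a_n/c_n$ and $1/(1-\theta_n)\le1+Ka_n$. By (17),
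$$\|\bar z_n-p\|^2\le\|v_n-p\|^2+Ka_n\big(1+\|v_n-p\|^2\big).$$
Also, $\|\bar y_n-\bar z_n\|\le\ell\|\bar z_n-v_n\|$, so $\|\bar y_n-v_n\|\le2\|\bar z_n-v_n\|$. Hence (17) and (18) give (15) for $w\in\{\bar y_n,\bar z_n\}$, with $\kappa=(1-\ell)/4$ and $\nu_n=Ka_n^2$.

In particular, $\|\bar y_n\|+\|\bar z_n\|\le K(1+\|v_n-p\|)$. Moreover,
$$\|z_n-\bar z_n\|\le\lambda_n\alpha_n\|v_n\|,\qquad\|y_n-\bar y_n\|\le\|z_n-\bar z_n\|+\lambda_n\alpha_n\|z_n\|.$$
Both quantities are at most $K\alpha_n(1+\|v_n-p\|)$. Thus (H1) holds with
$$\nu_n=K(a_n^2+\alpha_n). \tag{19}$$
If $\{v_n\}$ and $\{z_n\}$ are bounded, then $z_n-\bar z_n\to0$. Since $\theta_n\to0$, inequality (12) gives $\limsup_n(\pi(Az_n,\xi)-h_n)\le0$. This proves (H2).

The remaining steps use only (a)–(d), the first and last lines of (14), the inclusions $y_n,z_n\in C$, and (H1)–(H2).

*Step 2: the basic inequality and boundedness.* Fix $p\in\Gamma_1$. Put $s_n=\|x_n-p\|^2$, $\mu=1-\sigma L\ge0$, and
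$$D_n=\operatorname{diam}\{x_n,v_n,y_n,z_n,Sy_n,T_nz_n\}.$$
Expand $s_{n+1}$ by (6), using the four points $x_0,x_n,Sy_n,T_nz_n$. The last three lie within $D_n$ of $x_n$. Hence the subtracted terms that involve $x_0$ have sum at least
$$a_n(1-a_n)\|x_n-x_0\|^2-2a_nD_n\|x_n-x_0\|.$$
Use $\|Sy_n-p\|\le\|y_n-p\|$ and $\|T_nz_n-p\|\le\|z_n-p\|$, followed by (15) and (8). The five quantities
$$\|x_n-Sy_n\|^2,\quad\|x_n-T_nz_n\|^2,\quad\|x_n-v_n\|^2,\quad\|y_n-v_n\|^2,\quad\|z_n-v_n\|^2$$
are then subtracted with coefficients bounded away from zero. Their sum is at least $D_n^2/5$. Therefore, for some $\kappa_1>0$,
$$\begin{aligned}
s_{n+1}+2\kappa_1D_n^2\le{}&(1-\mu a_n)s_n+a_n\big(\Phi(p)-\sigma h_n\big)+\nu_n(1+s_n)\\
&-a_n(1-a_n)\|x_n-x_0\|^2+2a_nD_n\|x_n-x_0\|.
\end{aligned}$$
The last term is at most $\kappa_1D_n^2+Ka_n^2(1+s_n)$. After adding $Ka_n^2$ to $\nu_n$, we obtain
$$s_{n+1}+\kappa_1D_n^2\le(1-\mu a_n)s_n+a_n\big(\Phi(p)-\|x_n-x_0\|^2-\sigma h_n\big)+\nu_n(1+s_n). \tag{20}$$

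We have $\|x_n-x_0\|^2\ge s_n/2-\|p-x_0\|^2$, and eventually $\nu_n\le a_n/4+\nu_n'$ with $\nu_n'\ge0$ summable. So, for some constant $K_0$,
$$1+s_{n+1}\le(1-a_n/4+\nu_n')(1+s_n)+K_0a_n .$$
It follows that $\max\{1+s_{n+1},4K_0\}\le(1+\nu_n')\max\{1+s_n,4K_0\}$. Thus $\{x_n\}$ is bounded. By (20), $\{D_n\}$ is bounded, and so are $\{v_n\}$, $\{y_n\}$, and $\{z_n\}$.

Finally, Lemmas 2 and 3 and the lower bounds on $r_n$ and $\gamma_n$ show that, along any subsequence,
$$D_{n_l}\to0\ \text{ and }\ x_{n_l}\rightharpoonup x\quad\Longrightarrow\quad x\in\Gamma_0. \tag{21}$$

*Step 3: averages over windows.* Let $I_m$ be windows of length $t$, and suppose that
$$\liminf_{m\to\infty}(s_{j_m}-s_{i_m})\ge0. \tag{22}$$
Write $\mathrm{Av}_m(w_n)=\sum_{I_m}a_nw_n\big/\sum_{I_m}a_n$. Summing (20) over $I_m$ shows that $\sum_{I_m}D_n^2$ is bounded and that
$$\limsup_{m\to\infty}\mathrm{Av}_m\big(\mu s_n+\|x_n-x_0\|^2+\sigma h_n\big)\le\Phi(p). \tag{23}$$
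Since $a_n\to0$, we have $\mathrm{Av}_m(D_n^2)\to0$, and hence $\mathrm{Av}_m(D_n)\to0$. Pass to a subsequence of windows such that $\mathrm{Av}_m(x_n)\rightharpoonup\bar x$. We claim that
$$\bar x\in\Gamma_0,\qquad\Phi(\bar x)+\mu\limsup_{m\to\infty}\mathrm{Av}_m(s_n)\le\Phi(p). \tag{24}$$

Let $\bar p=P_{\Gamma_0}\bar x$ and $\varepsilon>0$. There is a constant $K_\varepsilon$ such that, for large $n$,
$$\langle\bar x-\bar p,x_n-\bar p\rangle\le\varepsilon+K_\varepsilon D_n^2 .$$
Otherwise there would be a subsequence along which $D_n\to0$ and the left side exceeds $\varepsilon$. By (21), some $x\in\Gamma_0$ would then satisfy $\langle\bar x-\bar p,x-\bar p\rangle\ge\varepsilon$, contrary to the definition of $\bar p$. Averaging the displayed inequality gives $\|\bar x-\bar p\|^2\le\varepsilon$. Hence $\bar x\in\Gamma_0$.

Now fix $\xi\in H_2$. Since $\|z_n-x_n\|\le D_n$, we may replace $z_n$ by $x_n$ in (16). Lemma 4(iii), Jensen's inequality, and weak lower semicontinuity give
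$$\begin{aligned}
\liminf_m\mathrm{Av}_m\big(\|x_n-x_0\|^2+\sigma h_n\big)&\ge\liminf_m\mathrm{Av}_m\big(\|x_n-x_0\|^2+\sigma\pi(Ax_n,\xi)\big)\\
&\ge\|\bar x-x_0\|^2+\sigma\pi(A\bar x,\xi).
\end{aligned}$$
Taking the supremum over $\xi$ and using (23) proves (24).

*Step 4: proof of (i) and (ii).* In both cases, $\Phi$ has a unique minimizer $u$ on $\Gamma_0$. Take $p=u$, let $s^*=\limsup s_n$, and fix $t>0$. Choose $j_m\to\infty$ with $s_{j_m}\to s^*$. Let $i_m$ be the largest $i$ with $\sum_{n=i}^{j_m-1}a_n\ge t$. By (a), this defines windows of length $t$, and (22) holds. Pass to the subsequence of Step 3.

If $\mu>0$, then (24) gives $\mathrm{Av}_m(s_n)\to0$.

If the problem is exact, then (24) gives $\bar x=u$. Moreover, $\Phi(u)=\|u-x_0\|^2$ and $h_n\ge0$, so (23) yields
$$\limsup_m\mathrm{Av}_m(\|x_n-x_0\|^2)\le\|u-x_0\|^2 .$$
Averaging the identity
$$s_n=\|x_n-x_0\|^2-\|u-x_0\|^2+2\langle x_0-u,x_n-u\rangle$$
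again gives $\mathrm{Av}_m(s_n)\to0$.

By (20), $s_{n+1}\le s_n+\Phi(u)a_n+K\nu_n$. Hence $s_{j_m}\le s_n+\Phi(u)t+o(1)$, uniformly for $n\in I_m$. Averaging gives $s^*\le\Phi(u)t$. As $t$ was arbitrary, $x_n\to u$. Lemma 4 completes the proof of (i) and (ii).

*Step 5: proof of (iii).* Suppose that $x_n\to x^*$, and take any windows of length one. Then (22) holds for every $p\in\Gamma_1$, and $\bar x=x^*$. By (24), $x^*$ minimizes $\Phi$ on $\Gamma_0$. If $x^*\in\Gamma$, then $\|x^*-x_0\|^2=\Phi(x^*)\le\|p-x_0\|^2$ for every $p\in\Gamma$. □

*Remark 1.* The range printed in [6] is $\gamma_n\in(k,1)$. The proof there uses nonexpansiveness of $T_n$, which is guaranteed by $\gamma_n\le1-k$. A lower bound on $\gamma_n$ cannot simply be omitted either. On $\mathbb R$, take $T=0$, $k=0$, $\alpha_n=0$, all other constraints trivial, and $\sum\gamma_n<\infty$. Then $x_n\to x_0$, although $\Gamma=\{0\}$. Condition (c) corrects both points.

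*Remark 2.* The unmodified method (2) can fail on an exact nonconvex problem. Take $H_1=H_2=C=\mathbb R$, $A=T=I$, $F=0$, $M=0$, $Q=\{-1,1\}$, and
$$Sx=x-\tfrac1{16}\max\{x+1,0\}.$$
Then $\Gamma_0=(-\infty,-1]$, and $-1$ is the only point of $\Gamma_0$ where $\psi$ is finite. So the problem is exact at every level. Let $x_0=1$, $\lambda_n=1/2$, and $\alpha_n=0$. If $x_n\in[1/2,1]$ in (2), then $y_n,z_n\in[5/8,1]$ and $Sy_n\in[1/2,1]$. Thus (2) never leaves $[1/2,1]$, whereas (14) converges to $-1$.

The relaxed projection need not have a closed form. The next method avoids it by moving a query point $\xi_n$ through $H_2$. It corrects $v_n$ only when $Av_n$ is closer to $\xi_n$ than the computed projection of $\xi_n$ is. Let $\Pi_\rho$ denote the projection onto the closed ball of $H_2$ with center $0$ and radius $\rho$.

**Theorem 2.** *Let the assumptions of Section 2 and conditions (a)–(d) hold, and let $0<\sigma\le1/L$. Let $\varepsilon_n\ge0$ tend to zero, and let $\rho_n\ge1$ be nondecreasing, with $\rho_n\to\infty$ and $a_n\rho_n^5\to0$. Starting from $x_0$ and $\xi_0=0$, suppose that $q_n\in Q$ is chosen with*
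$$\|q_n-\xi_n\|^2\le d_Q(\xi_n)^2+\varepsilon_n,$$
*and put*
$$\begin{cases}
v_n=J_{r_n}(x_n-r_nMx_n),\\
g_n=(\sigma a_n/c_n)A^*(\xi_n-Av_n)\ \text{ if }\|Av_n-\xi_n\|<\|q_n-\xi_n\|,\quad g_n=0\ \text{ otherwise},\\
z_n=P_C(v_n-g_n),\\
x_{n+1}=a_nx_0+b_nx_n+c_n\big((1-\beta_n)Sz_n+\beta_nT_nz_n\big),\\
\xi_{n+1}=\Pi_{\rho_n}\big(\xi_n+a_n\rho_n^3(Av_n-q_n)\big).
\end{cases}\tag{25}$$
*Then conclusions (i)–(iii) of Theorem 1 hold.*

One may always take $\rho_n=(\sup_{j\ge n}a_j)^{-1/6}$, and $q_n$ exists whenever $\varepsilon_n>0$.

*Proof.* Set $y_n=z_n$ and
$$h_n=\max\big\{\|q_n-\xi_n\|^2-\|Av_n-\xi_n\|^2,\,0\big\}.$$
It suffices to verify (H1) and (H2). Note that $\|\xi_n\|\le\rho_n$ and $\|q_n\|\le K\rho_n$.

Let $p\in\Gamma_1$. If $h_n=0$, then $z_n=v_n$ and (15) is immediate. If $h_n>0$, then $\pi(Av_n,\xi_n)\ge h_n-\varepsilon_n$, and so
$$\begin{aligned}
2\langle\xi_n-Av_n,Ap-Av_n\rangle&=\pi(Ap,\xi_n)-\pi(Av_n,\xi_n)+\|A(v_n-p)\|^2\\
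&\le\psi(Ap)-h_n+\varepsilon_n+L\|v_n-p\|^2 .
\end{aligned}$$
Since $\|z_n-v_n\|\le\|g_n\|$ and $P_C$ is nonexpansive,
$$\|z_n-p\|^2\le\|v_n-p\|^2-\|z_n-v_n\|^2+2\langle g_n,p-v_n\rangle+2\|g_n\|^2 .$$
Also, $\|g_n\|^2\le Ka_n^2\rho_n^2(1+\|v_n-p\|^2)$. Thus (H1) holds with $\kappa=1$ and $\nu_n=Ka_n(\varepsilon_n+a_n\rho_n^2)=o(a_n)$.

For (H2), assume that $\{v_n\}$ is bounded, and fix $\xi\in H_2$. Since $q_n\in Q$,
$$\pi(Av_n,\xi)\le\|\xi-q_n\|^2-\|\xi-Av_n\|^2\le h_n+2\langle\xi-\xi_n,Av_n-q_n\rangle .$$
Once $\rho_n\ge\|\xi\|$, the last line of (25) gives
$$\|\xi_{n+1}-\xi\|^2\le\|\xi_n-\xi\|^2-2a_n\rho_n^3\langle\xi-\xi_n,Av_n-q_n\rangle+Ka_n^2\rho_n^8 .$$
Divide by $\rho_n^3$ and use $\rho_{n+1}\ge\rho_n$. We obtain
$$a_n\big(\pi(Av_n,\xi)-h_n\big)\le\frac{\|\xi_n-\xi\|^2}{\rho_n^3}-\frac{\|\xi_{n+1}-\xi\|^2}{\rho_{n+1}^3}+Ka_n^2\rho_n^5 . \tag{26}$$
The sum of the right side over a window $I_m$ is at most
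$$\frac4{\rho_{i_m}}+K\Big(\max_{n\in I_m}a_n\rho_n^5\Big)\sum_{n\in I_m}a_n,$$
which tends to zero. Since $\|z_n-v_n\|\le Ka_n\rho_n\to0$, property (H2) follows. Steps 2–5 of the preceding proof now apply. □

We next ask whether projections could identify the nearest solution on a larger class of problems. In a separable space, the values of $d_Q$ on a dense sequence determine $Q$ completely. To exclude such an exhaustive search, we add dummy variables.

Let $Z$ be a real Hilbert space. On $H_1\oplus Z$ and $H_2\oplus Z$, put
$$\tilde A(x,z)=(Ax,\|A\|z),\qquad\tilde Q=Q\times Z,\qquad\tilde x_0=(x_0,0).$$
Replace $C$ by $C\times Z$. Extend $S$ and $T$ by the identity on $Z$, extend $M$ by zero, and let $F$ ignore the new variables. All constants are unchanged, and $\Gamma_0$ becomes $\Gamma_0\times Z$. Method (14) produces the iterates $(x_n,0)$ on this enlarged problem, and so does (25) with the projections $(q_n,0)$.

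For a closed set $Q'\subset H_2\oplus Z$, write
$$\Gamma(Q')=(\Gamma_0\times Z)\cap\tilde A^{-1}Q'.$$
A *query* at a point returns its distance to the target set and its nearest points in that set.

**Theorem 3.** *Let the assumptions of Section 2 hold, let $u\in\Gamma$, and put $\Phi=\Phi_{1/L}$.*

*(i) Suppose that $u$ is the unique minimizer of $\Phi$ on $\Gamma_0$, and let $X$ be dense in $H_2$. If $Q'$ is closed and $d_{Q'}=d_{\tilde Q}$ on $X\times\{0\}$, then $(u,0)$ is the unique point of $\Gamma(Q')$ nearest to $\tilde x_0$.*

*(ii) Suppose that $u$ is not the unique minimizer, and that $Z$ is nonseparable. For every countable set $X\subset H_2\oplus Z$, there is a set $Q'$, obtained by adding at most one point to $\tilde Q$, such that $d_{Q'}=d_{\tilde Q}$ on $X$ and $\Gamma(Q')$ contains a point other than $(u,0)$ that is at least as near to $\tilde x_0$. This point can be chosen strictly nearer if $u$ is not a minimizer.*

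*(iii) Suppose that $u$ is not a minimizer. There is a constant $c>0$, depending only on the original problem and $u$, with the following property. For $Z=\mathbb R^N$, there is a random set $Q'$, obtained by adding at most one point to $\tilde Q$, such that $\Gamma(Q')$ contains a point strictly nearer to $\tilde x_0$ than $(u,0)$. Any adaptive, possibly randomized, method that accesses the target set through at most $m$ queries receives the same answers for $Q'$ and $\tilde Q$ with probability at least $1-m\exp(-cN)$.*

*Proof.* (i) By continuity, $d_{Q'}(\xi,0)=d_Q(\xi)$ for all $\xi\in H_2$. In particular, $(u,0)\in\Gamma(Q')$. If $(x,z)\in\Gamma(Q')$, then
$$\|Ax-\xi\|^2+L\|z\|^2\ge d_Q(\xi)^2\qquad(\xi\in H_2).$$
Hence $L\|z\|^2\ge\psi(Ax)$, and
$$\|x-x_0\|^2+\|z\|^2\ge\Phi(x)\ge\Phi(u)=\|u-x_0\|^2 .$$
Equality throughout forces $x=u$ and then $z=0$.

For (ii) and (iii), choose $\bar x\in\Gamma_0\setminus\{u\}$ with $\Phi(\bar x)\le\Phi(u)$. Choose the inequality to be strict if $u$ is not a minimizer. For $t\ge0$ and a unit vector $e\in Z$, let
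$$Q'=\tilde Q\cup\{(A\bar x,te)\}.$$
Then $(\bar x,te/\|A\|)\in\Gamma(Q')$, and its squared distance to $\tilde x_0$ is
$$\|\bar x-x_0\|^2+t^2/L. \tag{27}$$
For any query point $(\xi,\zeta)$, the definition of $\psi$ gives
$$\|(\xi,\zeta)-(A\bar x,te)\|^2-d_{\tilde Q}(\xi,\zeta)^2\ge\|\zeta-te\|^2-\psi(A\bar x). \tag{28}$$

(ii) Take $t^2=\psi(A\bar x)$, so that (27) equals $\Phi(\bar x)$. Choose $e$ orthogonal to the $Z$-components of all points of $X$. Then the right side of (28) is nonnegative on $X$.

(iii) Choose $t$ with $t^2>\psi(A\bar x)$ such that (27) is still smaller than $\|u-x_0\|^2$. Then choose $\delta\in(0,1)$ with $t^2(1-\delta^2)>\psi(A\bar x)$. If $\langle e,\zeta\rangle\le\delta\|\zeta\|$, then
$$\|\zeta-te\|^2\ge\|\zeta\|^2-2t\delta\|\zeta\|+t^2\ge t^2(1-\delta^2).$$
In that case the right side of (28) is positive, and the added point does not affect the answer.

Let $e$ be uniformly distributed on the unit sphere. The queries made when the method is run on $\tilde Q$ are independent of $e$. By Lemma 6, none of their answers is affected with probability at least $1-m\exp(-N\delta^2/2)$. On this event, the two runs coincide by induction. Take $c=\delta^2/2$. □

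*Remark 3.* In (ii), every exact or approximate projection of a point of $X$ onto $\tilde Q$ is also one onto $Q'$. Suppose that a method uses countably many such projections and converges to $(u,0)$, although the problem is not exact at level $1/L$. Then it can produce the same sequence on another problem, for which $(u,0)$ is a solution but not the unique nearest one. So, in this model, Theorems 1 and 2 with $\sigma=1/L$ cover every problem whose nearest solution can be determined by countably many projections. Theorem 3 makes no claim about methods that use further information on $Q$.

## 4. Applications

For convex $Q$, Lemma 4(ii) shows that (14) is exactly (2) and that the problem is exact at every level. We therefore recover [6, Theorem 1], corrected as in Remark 1, without its proviso. This special case can also be obtained by the methods of [7].

**Corollary 1.** *If $Q$ is convex and (a)–(e) hold, then the sequence (2) converges strongly to $P_\Gamma x_0$.*

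The next criterion concerns the set $Q$ only through one ball that touches it at the solution.

**Theorem 4.** *Suppose that $u\in\Gamma$, $w\in H_2$, and $\tau>L$ satisfy*
$$u=P_{\Gamma_0}(x_0-A^*w),\qquad d_Q(Au+\tau w)=\tau\|w\|. \tag{29}$$
*Then, for $1/\tau\le\sigma\le1/L$, methods (14) and (25) converge strongly to $u=P_\Gamma x_0$ under their respective parameter conditions.*

*If, in addition, $u=P_C(x_0-A^*w)$, $\alpha_n=0$, and $na_n\to b$ with $b(1-L/\tau)>1$, then (14) satisfies $\|x_n-u\|=O(n^{-1/2})$.*

*Proof.* Put $\xi=Au+\tau w$. Then $\pi(Ax,\xi)=2\tau\langle A^*w,x-u\rangle-\|A(x-u)\|^2$. For $x\in\Gamma_0$, the first condition in (29) gives $\langle u-x_0+A^*w,x-u\rangle\ge0$. Hence
$$\|x-x_0\|^2+\frac1\tau\pi(Ax,\xi)\ge\|u-x_0\|^2+\Big(1-\frac L\tau\Big)\|x-u\|^2. \tag{30}$$
So the problem is exact at level $1/\tau$. Lemma 4(iv) and Theorems 1 and 2 give convergence.

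Under the additional assumptions, (30) holds on all of $C$, and (19) gives $\nu_n=O(a_n^2)$. By (12) and boundedness,
$$\sigma h_n\ge h_n/\tau\ge\pi(Ax_n,\xi)/\tau-K(D_n+a_n).$$
Insert this and (30) into (20) with $p=u$, and use $Ka_nD_n\le\kappa_1D_n^2+K'a_n^2$. For some $b'>1$ and all large $n$, we obtain
$$s_{n+1}\le(1-b'/n)s_n+K/n^2 .$$
Induction gives $s_n\le B/n$ for a sufficiently large $B$ with $(b'-1)B\ge K$. □

For example, let $Q\subset\ell^2$ consist of the vectors with at most $s$ nonzero entries. Suppose that $Au$ has exactly $s$ nonzero entries and that $w$ vanishes on their indices. The second condition in (29) then holds for some $\tau>L$ whenever
$$L\|w\|_\infty<\min\{|(Au)_i|:(Au)_i\ne0\}.$$

The threshold $L$ in Theorem 4 cannot be lowered. For $\tau=L=1$, take $\Gamma_0=\mathbb R$, $A=I$, $Q=\{-1,1\}$, $x_0=0$, $u=1$, and $w=-1$. Then (29) holds, but the nearest solution is not unique.

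For $R>0$, we say that $Q$ is *$R$-prox-regular* (see [27]) if every $y$ with $0<d_Q(y)<R$ has a nearest point $q\in Q$, and $q$ is also nearest to $q+R(y-q)/\|y-q\|$.

**Theorem 5.** *Let $Q$ be $R$-prox-regular, and suppose that, for some $\eta>0$,*
$$\operatorname{dist}(x,\Gamma)\le\eta\,d_Q(Ax)\qquad(x\in\Gamma_0).$$
*If $d=\operatorname{dist}(x_0,\Gamma)<R/(\eta L)$, then $x_0$ has a unique nearest point in $\Gamma$. For $\eta d/R<\sigma\le1/L$, methods (14) and (25) converge strongly to this point under their respective parameter conditions.*

*Proof.* We have $\psi\ge2Rd_Q-d_Q^2$. For $0<d_Q(y)<R$, this follows by taking $\xi=q+R(y-q)/\|y-q\|$ in (3). In the other cases it follows from $\psi\ge d_Q^2$.

By Lemma 4(iv), it suffices to prove exactness for $\eta d/R<\sigma<1/L$. Let $u$ minimize $\Phi_\sigma$ on $\Gamma_0$, and put $\varepsilon=\operatorname{dist}(u,\Gamma)$ and $\delta=d_Q(Au)$. Then $\delta^2\le L\varepsilon^2$, $\varepsilon\le\eta\delta$, and $|d-\varepsilon|\le\|u-x_0\|$. Hence
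$$(d-\varepsilon)^2+\sigma(2R\delta-\delta^2)\le\Phi_\sigma(u)\le d^2 .$$
Since $\sigma\delta^2\le\varepsilon^2$, this gives $\sigma R\delta\le d\varepsilon\le d\eta\delta$. Therefore $\delta=0$, and $u\in\Gamma$. □

Our last application uses the endpoint $\sigma=1/L$. It does not require the anchor to be close to $\Gamma$.

**Theorem 6.** *Let $H_1=H_2=C$ and $A=I$, and let $Q$ lie in a sphere centered at the origin. Suppose that every extreme point of $B=\Gamma_0\cap\overline{\mathrm{conv}}\,Q$ belongs to $Q$. Then, for all $x_0$ in a dense $G_\delta$ subset of $H_1$, methods (14) and (25) with $\sigma=1$ converge strongly to $P_\Gamma x_0$ under their respective parameter conditions.*

*Proof.* Let $R$ be the radius of the sphere. Then
$$\pi(y,\xi)=R^2-\|y\|^2+2\Big(\langle\xi,y\rangle-\sup_{q\in Q}\langle\xi,q\rangle\Big).$$
By separation, $\psi(y)=R^2-\|y\|^2$ on $\overline{\mathrm{conv}}\,Q$, and $\psi=+\infty$ elsewhere. Minimizing $\Phi_1$ on $\Gamma_0$ therefore amounts to maximizing $\langle x_0,\cdot\rangle$ on the nonempty, weakly compact, convex set $B$.

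The support function of $B$ is convex and continuous, so it is differentiable on a dense $G_\delta$ set [28]. For $x_0$ in this set, the maximizer is unique. It is therefore an extreme point of $B$ and lies in $Q$. Thus the problem is exact at level $1$. □

For instance, take $H_1=L^2(0,1)$ and $Q=\{x:|x|=1\text{ a.e.}\}$. This set is not weakly closed, and $\overline{\mathrm{conv}}\,Q=\{x:|x|\le1\text{ a.e.}\}$. Let $\Gamma_0$ be a closed affine subspace of finite codimension that meets $Q$.

If $x\in B\setminus Q$, then $|x|\le1-\varepsilon$ on a set of positive measure for some $\varepsilon>0$. Some nonzero bounded function supported on that set is parallel to $\Gamma_0$, so $x$ is not extreme in $B$. Theorem 6 therefore applies. For a generic anchor, method (25) converges in norm to the nearest binary function satisfying the given moment conditions, and it accesses $Q$ only by taking signs.
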